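# How Many Directions Does an Additive Model Need to Behave Like a Wide ReLU Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wide ReLU network with a random first layer learns an infinite generalized additive model (IGAM). For a fixed data set, the IGAM is the limit of additive spline models (GAMs) with $m\to\infty$ directions. We let the sample size $N$ grow together with $m$, in fixed input dimension $d\ge2$. Up to logarithms, the interpolating GAM reproduces the IGAM from $m=N^{1-1/d}$ directions on. Below this threshold it has a different limit, which we determine exactly. The error at a new input is asymptotically normal for every noise law with finite variance $\sigma^2$, and its variance is determined by a fixed-point equation involving the Radon transform. Averaged over the input, this variance is at least $3\sigma^2$. The constant 3 is sharp in every dimension, and it is approached when the kink weight approaches the cube of the projected input density.

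## 1. Introduction

Heiss, Teichmann and Wutte [1, 2] describe in function space what a wide shallow ReLU network learns when only its last layer is trained. With several inputs the answer is the *adapted IGAM*, a superposition of univariate splines along all directions. They also show that the *adapted GAM*, which uses finitely many directions, tends to the IGAM as the directions fill the sphere [2, Lemma 4.10].

The data are held fixed in that limit. We ask how many directions are needed for $N$ noisy observations, and what the model learns when it has fewer.

A count of frequencies suggests the first answer. To interpolate, each of the $m$ directions must use about $n=N/m$ frequencies. These $N$ frequencies lie on $m$ lines in a ball of radius $n$, and they fill this ball when $N\gtrsim n^d$, that is, when $m\gtrsim N^{1-1/d}$. For smaller $m$ they form a sparse star. The model is then still asymptotically universal, but it spreads each prediction over many observations, and its error can be computed exactly.

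### 1.1. Related Work

The infinite-width model is described through the Radon transform in [3] and through polyharmonic splines in [3, 4]. Averages of univariate kernels over finitely many directions go back to the turning bands method [5]. Randomly projected additive kernels and sliced kernels come with entrywise error bounds [6, 7]. Such bounds do not locate the threshold for interpolation, which depends on the smallest eigenvalues of the Gram matrix. We compare Gram matrices multiplicatively, as was done for Fourier features in [8].

Mallinar et al. [9] show, under a Gaussian design ansatz, that interpolation with kernel eigenvalues $k^{-\alpha}$ has excess risk $(\alpha-1)\sigma^2$. Cubic splines have $\alpha=4$, which suggests the value $3\sigma^2$. For the GAM this value turns out to be only a sharp lower bound. Without the ansatz, the fixed-dimensional results [10, 11, 12] give inconsistency or upper bounds, but no limit. The rigorous deterministic equivalents of [13, 14] rest on quadratic forms in the features concentrating around their means. In our setting these forms remain non-constant functions of the input.

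Input-dependent self-consistent equations appear in the replica calculation of [15], and rigorously for matrices with independent entries and a variance profile [16]. Our proof uses the leave-one-out method for sample covariance matrices [17] and the trace computation of [18].

### 1.2. Preliminaries

We observe $Y_i=f_0(X_i)+\varepsilon_i$ for $1\le i\le N$ and predict at a new input $X_0$. The inputs are i.i.d. with a density $p$ on the unit ball $\mathbb B\subset\mathbb R^d$, $d\ge2$. The noise variables are i.i.d., centered, of variance $\sigma^2\in(0,\infty)$, and independent of the inputs.

#### 1.2.1. Our Contribution

- We locate, up to logarithms, the number of directions at which the interpolating GAM becomes the IGAM (Theorem 4.1).
- Below this number we find the limiting error of the GAM, with a small ridge penalty or none (Theorem 4.2).
- We find the infimum of the mean limiting error over all kink weights, and weights that approach it (Theorem 4.3).

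### 1.3. Notation

We write $ds$ for the uniform probability measure on $S^{d-1}$, and $\mathcal R\psi(s,r)$ for the integral of $\psi$ over the hyperplane $\{\langle s,x\rangle=r\}$. Functions on $\mathbb B$ are extended by zero. The relation $a\ll b$ means $a/b\to0$ as $N\to\infty$, and $\mathbb E_\varepsilon$ averages over the noise only. Operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Constants $C$ do not depend on $N$ or $m$. Throughout,
$$n=N/m,\qquad \theta=m^d/N^{d-1}=m/n^{d-1}=N/n^d .$$

Sections 2 and 3 introduce the models and the limit. Section 4 states the theorems, and Appendix A proves them.

## 2. Additive Models with Finitely and Infinitely Many Directions

Fix a weight $g$ on $S^{d-1}\times[-2,2]$. A *profile* is a function $\varphi(a)=\int_{-2}^2(a-r)_+\varphi''(r)\,dr$ with $\varphi''\in L^2$. Put $\|\varphi\|_s^2=\int_{-2}^2\varphi''(r)^2/g(s,r)\,dr$.

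**Definition 2.1 (adapted GAM and IGAM).** For directions $s_1,\dots,s_m$ let
$$P_m(f)=\min\Big\{\frac1m\sum_j\|\varphi_j\|_{s_j}^2:\ f=\frac1m\sum_j\varphi_j(\langle s_j,\cdot\rangle)\Big\},$$
$$P_\infty(f)=\min\Big\{\int\|\varphi_s\|_s^2\,ds:\ f=\int\varphi_s(\langle s,\cdot\rangle)\,ds\Big\}.$$
For $t>0$, the function $\hat f_{m,t}$ minimizes $\sum_{i=1}^N(Y_i-f(X_i))^2+tn^{-3}P_m(f)$. The interpolants of least $P_m$ and of least $P_\infty$ are $\hat f_{m,0}$ and $\hat f_\infty$.

Up to constant factors these are the penalties of [2, Definitions 4.2, 4.3] with the identity link. They are the squared Hilbert norms with reproducing kernels $K_m=\frac1m\sum_jk_{s_j}$ and $K_\infty=\int k_s\,ds$, where
$$k_s(x,x')=\int_{-2}^2(\langle s,x\rangle-r)_+(\langle s,x'\rangle-r)_+\,g(s,r)\,dr .$$
In network terms, $g$ is the density of the kinks, weighted by the squared length of the first-layer weights. The kernel $K_m$ belongs to an infinitely wide network whose first-layer weights point in only $m$ directions.

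**Assumption 1.**

a) The functions $g$ and $p$ are continuous and positive on $S^{d-1}\times[-2,2]$ and $\overline{\mathbb B}$, respectively. The target satisfies $P_\infty(f_0)<\infty$.

b) The sphere is partitioned into $m$ cells of equal area and diameter at most $Cm^{-1/(d-1)}$. The direction $s_j$ is uniform in the $j$-th cell. The directions are independent of each other and of the data.

Such partitions exist for every $m$ [20]. Assumption 1 is in force from now on.

## 3. A Fixed-Point Equation

Let $\mathcal C$ be the set of functions in $L^\infty(\mathbb B)$ with positive essential infimum.

**Definition 3.1.** For $\kappa\in\mathcal C$ put
$$\Phi[\kappa](x)=2^{-3/2}\int\Big(\frac{g}{\mathcal R[p/\kappa]^3}\Big)^{1/4}(s,\langle s,x\rangle)\,ds. \tag{1}$$
The *hyperplane chain* of $\kappa$ moves from $x$ in two stages. It draws $s$ with density proportional to the integrand in (1). It then draws a point of the hyperplane through $x$ with normal $s$, with density proportional to $p/\kappa$.

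**Lemma 3.2.** For each $t\ge0$ the equation
$$\kappa_t=t+\Phi[\kappa_t] \tag{2}$$
has exactly one solution in $\mathcal C$. The map $t\mapsto\kappa_t$ is $C^1$ from $[0,\infty)$ to $L^\infty(\mathbb B)$.

The proof is in Appendix A.1. We set $V_t=\partial_t\kappa_t-1$.

## 4. Main Theorems

For interpolation below the threshold we use the range
$$\log^{14}N\ll m\ll N^{1-1/d}/\log^7N. \tag{3}$$

### 4.1. GAM → IGAM

**Theorem 4.1 (the threshold).** Let $D_N=\mathbb E_\varepsilon\big(\hat f_{m,0}(X_0)-\hat f_\infty(X_0)\big)^2$.

a) If $m\gg N^{1-1/d}\log^2N$, then $D_N\to0$ in probability.

b) If (3) holds, then $\liminf_N\mathbb P[D_N\ge\sigma^2/5]>0$.

The proof is in Appendix A.5.

### 4.2. GAM → Gaussian Error

**Theorem 4.2 (the limit below the threshold).** Suppose that $t>0$ and $1\ll m\ll N^{1-1/d}$, or that $t=0$ and (3) holds. Then
$$\mathbb E_\varepsilon\big(\hat f_{m,t}(X_0)-f_0(X_0)\big)^2\longrightarrow\sigma^2V_t(X_0)\quad\text{in probability.}$$
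Moreover, $\big(X_0,\hat f_{m,t}(X_0)-f_0(X_0)\big)$ converges in law. In the limit, the second coordinate given $X_0$ has law $\mathcal N(0,\sigma^2V_t(X_0))$.

The proof is in Appendix A.2. The limit does not depend on how fast $m$ grows within the stated range.

**Theorem 4.3 (the constant 3).** Let $(Z_k)$ be the hyperplane chain of $\kappa_0$. Then
$$V_0(x)=\sum_{k\ge1}\Big(\frac34\Big)^k\,\mathbb E\Big[\frac{\kappa_0(x)}{\kappa_0(Z_k)}\,\Big|\,Z_0=x\Big].$$
With $Z_0\sim p$,
$$\int V_0\,p=3+\frac12\sum_{k\ge1}\Big(\frac34\Big)^k\,\mathbb E\frac{(\kappa_0(Z_0)-\kappa_0(Z_k))^2}{\kappa_0(Z_0)\kappa_0(Z_k)}\ \ge\ 3. \tag{4}$$
Equality holds if and only if $\Phi[1]$ is constant. For $g=(\mathcal Rp+\delta)^3$ with $0<\delta\le1$, we have $\|V_0-3\|_\infty\le C\delta^{3/4}$, where $C$ depends only on $p$ and $d$.

The proof is in Appendix A.1.

**Example 4.4.** For uniform inputs and constant $g$, the function $\Phi[1](x)$ is proportional to $\int(1-\langle s,x\rangle^2)^{-3(d-1)/8}ds$. This increases strictly with $|x|$, so the inequality in (4) is strict.

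## 5. Conclusion

At a new input, the interpolating GAM satisfies
$$\hat f_{m,0}\approx\begin{cases}f_0+\mathcal N(0,\sigma^2V_0)&\text{in the range (3)},\\ \hat f_\infty&\text{if } m\gg N^{1-1/d}\log^2N.\end{cases}$$
In the first range, neither more directions nor a different kink weight can bring the mean of the limiting variance below $3\sigma^2$.

### 5.1. Further Extensions

Theorem 4.2 is a limit in probability over the test input. By bounded convergence, it implies that the integrated risk $\mathbb E_\varepsilon\int(\hat f_{m,0}-f_0)^2p$ is at least $\sigma^2\int V_0p-o_{\mathbb P}(1)$. We do not prove the matching upper bound, which would require control of rare test inputs, in particular near the boundary. The logarithmic window around $N^{1-1/d}$ also remains open.

## Appendix A. Proofs

### A.1. The Fixed Point

**Proof of Lemma 3.2.** We have $\mathcal Rp(s,r)\asymp(1-r^2)^{(d-1)/2}$ for $|r|<1$, and $1-\langle s,x\rangle^2\ge\sin^2\angle(s,x)$. Hence
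$$\sup_{x\in\mathbb B}\int\mathcal Rp(s,\langle s,x\rangle)^{-\gamma}ds<\infty\qquad(0\le\gamma<1). \tag{5}$$
So $\Phi$ maps $\mathcal C$ into itself. It is increasing and homogeneous of degree $3/4$. Therefore $\kappa\mapsto t+\Phi[\kappa]$ is a $3/4$-contraction for Thompson's complete metric $\operatorname{dist}(\kappa,\kappa')=\|\log(\kappa/\kappa')\|_\infty$. This gives existence, uniqueness and
$$\operatorname{dist}(\kappa,\kappa_t)\le4\operatorname{dist}(\kappa,t+\Phi[\kappa]). \tag{6}$$

Let $\mathsf A$ and $\mathsf B$ be the Markov operators of the two stages of the chain of $\kappa$. Then
$$\Phi[\kappa e^u]=\Phi[\kappa]\,\mathsf A\big((\mathsf Be^{-u})^{-3/4}\big).$$
This is a smooth function of $u\in L^\infty$, with derivative $\frac34\Phi[\kappa]\,\mathsf{AB}$ at $0$. The implicit function theorem, applied to the contraction in the variable $\log\kappa$, gives the last claim. ∎

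**Proof of Theorem 4.3.** Write $\kappa=\kappa_0$ and $\mathsf Q=\mathsf{AB}$. Differentiating (2) at $t=0$ gives $\dot\kappa=1+\frac34\kappa\,\mathsf Q(\dot\kappa/\kappa)$. Thus $\dot\kappa=\kappa\sum_{k\ge0}(3/4)^k\mathsf Q^k(1/\kappa)$, which is the first formula.

Since $\Phi[\kappa]=\kappa$,
$$\int u\,\mathsf Qv\;p=2^{-3/2}\iint g^{1/4}\,\mathcal R[p/\kappa]^{-7/4}\,\mathcal R[pu/\kappa]\,\mathcal R[pv/\kappa]\,dr\,ds .$$
This is symmetric in $u$ and $v$, so the chain is reversible for $p$. Symmetrizing $\mathbb E[\kappa(Z_0)/\kappa(Z_k)]$ and using $\sum_{k\ge1}(3/4)^k=3$ gives (4).

The display also shows that the law of $(Z_0,Z_1)$ has the same null sets as the measure that picks a hyperplane and then two points on it. That measure is a multiple of $|x-x'|^{-1}dx\,dx'$. Hence equality holds exactly when $\kappa$ is constant. By homogeneity and uniqueness, this happens exactly when $\Phi[1]$ is constant.

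For $g=(\mathcal Rp+\delta)^3$, (5) gives $1\le2^{3/2}\Phi[1]\le1+C\delta^{3/4}$. By (6), $\operatorname{dist}(2^{-6},\kappa_0)\le C\delta^{3/4}$. The first formula now gives the bound on $V_0-3$. ∎

### A.2. Proof of Theorem 4.2

We identify kernels with their Gram matrices on $X_0,\dots,X_N$, and functions with their vectors of values there. The matrices $K_m$ and $K_\infty$ are almost surely invertible, because almost every direction separates the points. Put $G_t=(n^3K_m+t)^{-1}$ and $G=G_0$.

Block inversion shows that $\hat f_{m,t}(X_0)=\sum_{i\ge1}w_iY_i$, where
$$c:=(1,-w)=\frac{G_te_0}{(G_t)_{00}},\qquad c^\top(n^3K_m+t)c=\frac1{(G_t)_{00}}. \tag{7}$$
The prediction error is therefore $\sum_iw_i\varepsilon_i-c^\top f_0$.

We use exchangeability of the inputs in the following form. If statistics $T_i\ge0$ and an index set $S$ are equivariant under relabelling of the inputs, then
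$$\mathbb P[T_0>\eta]\le\mathbb P[0\notin S]+\mathbb E\min\Big\{1,\frac1{\eta N}\sum_{i\in S}T_i\Big\}. \tag{8}$$

The next two lemmas are proved in A.3 and A.4.

**Lemma A.1.** If $t>0$ and $1\ll m\ll N^{1-1/d}$, then $(G_t)_{00}\to1/\kappa_t(X_0)$ and $\max_{i\ge1}|(G_t)_{0i}|\to0$ in probability.

**Lemma A.2.** Assume (3).

a) For every $\eta>0$, $\lim_{\tau\to\infty}\limsup_N\mathbb P[(G^2\mathbf 1_{G>\tau})_{00}>\eta]=0$.

b) If a function $h$ is determined by the directions and $\sup_x\mathbb Eh(x)^2\le C/m$, then $(Gh)_0\to0$ in probability.

**Proof of Theorem 4.2.**

*Step 1: the weights for $t>0$.* The function $t\mapsto(G_t)_{00}$ is convex, with derivative $-(G_t^2)_{00}$. Bounding this derivative by difference quotients and using Lemmas A.1 and 3.2 gives $(G_t^2)_{00}\to(\partial_t\kappa_t/\kappa_t^2)(X_0)$. By (7), in probability,
$$(G_t)_{00}\to1/\kappa_t(X_0),\qquad|w|^2\to V_t(X_0),\qquad\max_i|w_i|\to0. \tag{9}$$

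*Step 2: the weights for $t=0$.* Since $0\le\lambda-\lambda/(1+t\lambda)\le\min(\lambda,t\lambda^2)$,
$$|(G-G_t)e_0|^2\le(G^2\mathbf 1_{G>\tau})_{00}+t^2\tau^4 .$$
Let $N\to\infty$, then $t\to0$, then $\tau\to\infty$. Lemma A.2a and the continuity of $\kappa_t$ and $V_t$ at $0$ extend (9) to $t=0$.

*Step 3: the bias.* Let $(\varphi_s)$ attain $P_\infty(f_0)$. Put $f_m=\frac1m\sum_j\varphi_{s_j}(\langle s_j,\cdot\rangle)$ and $h=f_0-f_m$. Then $\mathbb EP_m(f_m)\le P_\infty(f_0)$. Since $f_m(x)$ is an unbiased average of independent terms, $\sup_x\mathbb Eh(x)^2\le C/m$. By (7) and (9),
$$(c^\top f_m)^2\le P_m(f_m)\,n^{-3}/(G_t)_{00}\to0 .$$
Also $c^\top h=(G_th)_0/(G_t)_{00}\to0$. For $t=0$ this is Lemma A.2b. For $t>0$, exchangeability gives $\mathbb E(G_th)_0^2\le C/(mt^2)$.

*Step 4.* The conditional mean squared error is $\sigma^2|w|^2+(c^\top f_0)^2$, which proves the first claim. The second follows from (9) and Lindeberg's theorem, applied conditionally on the inputs and directions. ∎

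### A.3. Proof of Lemma A.1

Fix $t>0$ and $\beta>1$. In this subsection $C$ may depend on both, whereas $C_t$ does not depend on $\beta$. Note that $\theta\to0$ and $n\to\infty$. Let
$$I=\{(j,\omega):1\le j\le m,\ \omega\in\mathbb Z,\ n/\beta\le|\omega|\le\beta n\},\qquad\xi_{(j,\omega)}=\omega s_j .$$
Then $|I|\le CN$. Let $\operatorname{mult}(\zeta)$ count the pairs $(a,b)\in I^2$ with $|\xi_a-\xi_b-\zeta|\le\sqrt d$.

**Lemma A.3 (differences of frequencies).**

a) A ball of radius $\sqrt d$ contains at most $C$ of the $\xi_a$. Hence $\operatorname{mult}(\zeta)\le CN$ for all $\zeta$.

b) If $|\zeta|\ge R\ge1$, then $\operatorname{mult}(\zeta)\le CN\gamma_R$, where $\gamma_R=R^{-1/2}+m^{-1}+\theta^{1/(d-1)}$.

c) The expected number of pairs on different lines with $|\xi_a-\xi_b|\le R$ is at most $C_RN\theta$.

*Proof.* By Assumption 1b, a spherical cap of radius $\alpha$ contains at most $C(1+m\alpha^{d-1})$ of the points $\pm s_j$.

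a) A ball containing a frequency is seen from the origin under an angle at most $C/n$. It therefore meets at most $C(1+\theta)$ lines, each in at most $C$ frequencies.

b) By a), it suffices to count the $(j,\omega)\in I$ for which $\omega s_j-\zeta$ is within $\sqrt d$ of a frequency. Let $\rho=\rho_j$ be the distance from $\zeta$ to $\mathbb Rs_j$. At most $C(1+mR^{-1/2})$ lines have $\rho\le R^{1/2}$, and each contributes at most $Cn$.

For any other $j$, the line $\mathbb Rs_j-\zeta$ has distance $\rho>R^{1/2}$ from the origin. Only its points with norm in $[n/(2\beta),2\beta n]$ matter, so we may assume $\rho\le2\beta n$. These points form at most two segments. Radial projection maps the segments injectively into a great circle, with speed comparable to $\rho/n^2$. The image consists of at most two arcs of length at most $C\rho/n$.

A counted point projects to within $C/n$ of some $\pm s_{j'}$. Since $1/n\le m^{-1/(d-1)}$, at most $C(1+m^{1/(d-1)}\rho/n)$ of the $\pm s_{j'}$ lie that close to the arcs. By the speed bound, each accounts for at most $Cn/\rho$ values of $\omega$. So line $j$ contributes at most $C(nR^{-1/2}+m^{1/(d-1)})$. Now sum over $j$ and use $m^{d/(d-1)}=N\theta^{1/(d-1)}$.

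c) Such a pair requires $|s_j\mp s_{j'}|\le CR/n$. The expected number of these $(j,j')$ is at most $C_Rm\theta$, and each gives at most $C_Rn$ pairs. ∎

We translate this lemma into bounds on quadratic forms. Put
$$z(x)=N^{-1/2}(e^{-i\langle\xi_a,x\rangle})_{a\in I},\qquad q_A=z^*Az,\qquad\Sigma_\psi=N\int_{\mathbb B}zz^*\psi .$$
Majorizing $\mathbf 1_{\mathbb B}$ by a function with compactly supported Fourier transform gives the large sieve inequality
$$\int_{\mathbb B}\Big|\sum_k\alpha_ke^{i\langle\zeta_k,x\rangle}\Big|^2dx\le C\sum_{\text{unit lattice cubes }U}\Big(\sum_{\zeta_k\in U}|\alpha_k|\Big)^2 .$$
Split $q_A=q_A^{\le}+q_A^{>}$ according to whether $|\xi_a-\xi_b|\le R$. The large sieve, Cauchy–Schwarz and Lemma A.3 give
$$\|q_A\|_{L^2}^2\le\frac CN\|A\|_F^2,\qquad\|q_A^>\|_{L^2}^2\le\frac{C\gamma_R}N\|A\|_F^2, \tag{10}$$
$$\|\Sigma_\psi\|\le C\|\psi\|_\infty,\qquad\|\Sigma_\psi\|_F^2\le CN\|\psi\|_{L^2}^2. \tag{11}$$
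The second bound in (11) is dual to the first in (10). Each $a$ has at most $C_R$ partners $b$ with $|\xi_a-\xi_b|\le R$, so
$$\|q_A^\le\|_{C^1}\le C_R\|A\|,\qquad\|q_{vv^*}^\le\|_\infty\le C_R|v|^2/N. \tag{12}$$

**Proof of Lemma A.1.** It suffices to prove convergence along a further subsequence of any given subsequence. We may thus assume that, almost surely, the count in Lemma A.3c is $o(N)$ for all integers $R$ and $\beta$. We condition on the directions.

*Step 1: restriction to a band.* We have $n^3K_m=F^*F$, where the $i$-th column of $F$ is
$$\Big(\sqrt{n^3g(s_j,r)/m}\;(\langle s_j,X_i\rangle-r)_+\Big)_{j,r}\in L^2([-2,2])^m .$$
For $|u|\le2\pi$,
$$u_+=\frac\pi6+\frac u2+\frac{u^2}{4\pi}-\frac1{2\pi}\sum_{\omega\ne0}\frac{e^{i\omega u}}{\omega^2}.$$
Split $F=F_{\rm lo}+F_\beta+F_{\rm hi}$ accordingly. Here $F_{\rm lo}$ contains the polynomial and the terms $|\omega|<n/\beta$, and $F_{\rm hi}$ contains the terms $|\omega|>\beta n$. Then $\operatorname{rank}F_{\rm lo}\le m(2n/\beta+3)$, and Parseval's identity gives $\|F_{\rm hi}\|_F^2\le C_tN\beta^{-3}$.

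The map $F\mapsto(F^*F+t)^{-1}$ is $t^{-3/2}$-Lipschitz in Frobenius norm, by the resolvent identity. A change of rank $k$ in $F$ changes its value by a matrix of rank at most $2k$ and norm at most $1/t$. With $G^\beta=(F_\beta^*F_\beta+t)^{-1}$, exchangeability therefore yields
$$\mathbb E|(G_t-G^\beta)e_0|^2\le C_t(\beta^{-1}+n^{-1}). \tag{13}$$

For frequencies in the band let $T[\phi]_{\omega\omega'}=\frac1{2\pi}\int_{-\pi}^\pi\phi(r)e^{-i(\omega-\omega')r}dr$ and $D=\operatorname{diag}(n^2/\omega^2)$. Extend $g$ by zero and put
$$W=\bigoplus_j\frac1{2\pi}D\,T[g(s_j,\cdot)]\,D,\qquad y=W^{1/2}z,\qquad y_i=y(X_i),\qquad\tilde\Sigma_\psi=W^{1/2}\Sigma_\psi W^{1/2}.$$
Then $\|W\|\le C$, $|y|\le C$ and $(F_\beta^*F_\beta)_{ik}=y_i^*y_k$. With
$$H=\Big(1+t^{-1}\sum_{i=1}^Ny_iy_i^*\Big)^{-1},\qquad q=y^*Hy,$$
the Schur complement formula gives $G^\beta_{00}=1/(t+q(X_0))$.

*Step 2: a deterministic limit.* The function $q$ has the form $q_A$ with $\|A\|\le C$. By (10) and (12), for each $\eta>0$ there is a fixed finite partition of $\mathbb B$ such that, for large $N$, $q$ is within $\eta$ in $L^2$ of its cell averages.

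For bounded $\psi$ we have $\int q\psi=N^{-1}\operatorname{tr}(H\tilde\Sigma_\psi)$. Changing one input changes $H$ by a matrix of rank at most 2 and norm at most 1. By (11) and the Efron–Stein inequality, $\int q\psi$ has variance $O(1/N)$.

Consequently every subsequence has a further one along which $\mathbb E\|q-q_\infty\|_{L^2}^2\to0$, for some deterministic function $0\le q_\infty\le C$. Put $\kappa=t+q_\infty$ and $\chi=p/\kappa$.

*Step 3: leaving out one input.* Let $H'$ and $q'$ be defined without $X_1$. Then $q'\ge q$ and $\int(q'-q)p=O(1/N)$. Since $q'$ is independent of $X_1$, we get $\mathbb E|q'(X_1)-q_\infty(X_1)|\to0$.

Put $\bar H=(1+\tilde\Sigma_\chi)^{-1}$. We have
$$\bar H-H=\bar H\Big(t^{-1}\sum_iy_iy_i^*-\tilde\Sigma_\chi\Big)H,\qquad t^{-1}y_1^*H=\frac{y_1^*H'}{t+q'(X_1)}.$$
In the term containing $\tilde\Sigma_\chi$ we replace $H$ by $H'$. For deterministic $A$ of bounded norm this gives
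$$\frac1N\mathbb E\operatorname{tr}A(\bar H-H)=\mathbb E\Big[y_1^*H'A\bar Hy_1\Big(\frac1{t+q'(X_1)}-\frac1{\kappa(X_1)}\Big)\Big]+O(1/N)\to0 .$$
Taking $A=\tilde\Sigma_\psi$ shows that $\int q_\infty\psi=\lim N^{-1}\operatorname{tr}(\tilde\Sigma_\psi\bar H)$.

*Step 4: the trace.* We claim that, for bounded $\psi,\chi$ and integers $k\ge0$,
$$\frac1N\operatorname{tr}\big(\Sigma_\psi W(\Sigma_\chi W)^k\big)\to\frac1{2\pi}\iint\int_{1/\beta\le|u|\le\beta}\frac{g\,\mathcal R\psi}{u^4}\Big(\frac{g\,\mathcal R\chi}{u^4}\Big)^kdu\,dr\,ds. \tag{14}$$
All factors have bounded norm, so the left side is Lipschitz in each factor for the norm $N^{-1/2}\|\cdot\|_F$. By (11) and bounded approximation in $L^2$, we may take $\psi,\chi\in C_c^\infty(\mathbb B)$.

The entries of $\Sigma_\psi$ are $\hat\psi(\xi_a-\xi_b)$. By the rapid decay of $\hat\psi$ and Lemma A.3a,c, its blocks with $j\ne j'$ have total squared Frobenius norm $o(N)$. Its diagonal blocks are $2\pi T[\mathcal R\psi(s_j,\cdot)]$. The same holds for $\chi$.

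Next, $\|T[\phi]\|_F^2\le Cn\|\phi\|_{L^2}^2$. So we may replace $g$, $\mathcal R\psi$ and $\mathcal R\chi$ by their Fejér means in $r$, which stay bounded and converge in $L^2$ uniformly in $s$. The matrices then have bounded bandwidth. Apart from $O(1)$ values of $\omega$ per block, the diagonal entry $(j,\omega)$ of the product is, up to $O(1/n)$, the mean over $r$ of the integrand in (14) at $s=s_j$, $u=\omega/n$. Summing over $(j,\omega)$ gives a Riemann sum, which proves (14).

Now approximate $1/(1+\lambda)$ uniformly by polynomials on a bounded interval. Step 3 and (14) give $\kappa=t+\Phi_\beta[\kappa]$, where
$$\Phi_\beta[\kappa](x)=\frac1{2\pi}\int\!\!\int_{1/\beta\le|u|\le\beta}\frac{1}{u^4/g+\mathcal R[p/\kappa]}(s,\langle s,x\rangle)\,du\,ds .$$

*Step 5: widening the band.* We have
$$\frac1{2\pi}\int_{\mathbb R}\frac{du}{u^4/g+\rho}=2^{-3/2}g^{1/4}\rho^{-3/4},$$
so $\Phi_\beta\le\Phi$. If $a=\|\kappa/\kappa_t\|_\infty$ exceeded 1, then $\kappa\le t+\Phi[a\kappa_t]\le a^{3/4}\kappa_t$, a contradiction. Hence $t\le\kappa\le\kappa_t$.

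In the last integral, the range $|u|>\beta$ contributes at most $C_t\beta^{-3}$. The range $|u|<1/\beta$ contributes at most $C_t\min\{(\beta\rho)^{-1},\rho^{-3/4}\}\le C_t\beta^{-1/2}\rho^{-7/8}$. By (5), $0\le\Phi[\kappa]-\Phi_\beta[\kappa]\le C_t\beta^{-1/2}$. By (6), $\operatorname{dist}(\kappa,\kappa_t)\le C_t\beta^{-1/2}$.

This holds for every subsequential limit, so
$$\limsup_N\mathbb E|G^\beta_{00}-1/\kappa_t(X_0)|\le C_t\beta^{-1/2}.$$
Letting $\beta\to\infty$ here and in (13) proves the first claim.

*Step 6: the other entries.* Let $\mathbf Y$ have columns $y_1,\dots,y_N$. For $i\ge1$ we have $|G^\beta_{0i}|=G^\beta_{00}\,|v_i^*z(X_0)|$, where $v_i=W^{1/2}\mathbf Y(\mathbf Y^*\mathbf Y+t)^{-1}e_i$. The vector $v_i$ is independent of $X_0$, and $|v_i|\le C$. Applying (10) and (12) to $A=v_iv_i^*$ gives
$$\mathbb E\sum_{i\ge1}|G^\beta_{0i}|^4\le C\gamma_R+C_R/N .$$
Let $N\to\infty$ and then $R\to\infty$. Together with (13), this proves the second claim. ∎

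### A.4. Proof of Lemma A.2

Let $\mathcal G$ be the event that all inputs are at least $N^{-2}$ apart and that, for all $\ell>0$, every slab of width $2\ell$ contains at most $C(N\ell+\log N)$ inputs. Then $\mathbb P[\mathcal G]\to1$. This follows from a union bound over pairs, and from Chernoff's bound over a net of $N^{O(1)}$ slabs.

For $v\in\mathbb R^{N+1}$ put $\nu=\sum_iv_i\delta_{X_i}$. For $0<\ell\le1$ define matrices by
$$v^\top B_{s,\ell}\,v=\int_{\mathbb R}\frac{|\hat\nu(\omega s)|^2}{(\ell^{-2}+\omega^2)^2}\,d\omega,\qquad v^\top Q_{s,\ell}\,v=\int_{\mathbb R}\frac{|\hat\nu(\omega s)|^2|\omega|^{d-1}}{(\ell^{-2}+\omega^2)^{(d+3)/2}}\,d\omega,$$
and let $Q_\ell=\int Q_{s,\ell}\,ds$. In polar coordinates, $v^\top Q_\ell v$ is a constant times $\int|\hat\nu(\xi)|^2(\ell^{-2}+|\xi|^2)^{-(d+3)/2}d\xi$. Moreover,
$$Q_{s,\ell}\preceq B_{s,\ell}\preceq B_{s,1},\qquad C^{-1}k_s\preceq B_{s,1}\preceq Ck_s. \tag{15}$$
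For the last comparison, note that $v^\top k_sv$ and $v^\top B_{s,1}v$ are, up to constants, the squared norms of $\varphi\mapsto\sum_iv_i\varphi(\langle s,X_i\rangle)$ on the profiles and on $H^2(\mathbb R)$. Multiplication by a cutoff that equals 1 on $[-1,1]$ and is supported in $(-2,2)$ maps each space boundedly into the other.

**Lemma A.4 (one direction against all).** On $\mathcal G$, for all $s$ and $\ell\le1$,
$$B_{s,\ell}\preceq C\min\{N^{1-1/d},\,N\ell+\log N\}\,Q_\ell .$$

*Proof.* Let $\Psi\in C_c^\infty(\mathbb B)$ be a probability density, so that $|\hat\Psi|\ge\cos1$ on $\mathbb B$. For $\Lambda\ge1$ put $u=\nu*\Lambda^d\Psi(\Lambda\,\cdot)$. The support of $u$ meets each hyperplane in a set of measure at most $C\Lambda^{1-d}L_\Lambda$, where $L_\Lambda=\min\{\Lambda^{d-1},N/\Lambda+\log N\}$. The Fourier slice theorem and Cauchy–Schwarz on each hyperplane give
$$\int_{|\omega|\le\Lambda}|\hat\nu(\omega s)|^2d\omega\le C\int|\mathcal Ru(s,r)|^2dr\le C\Lambda^{1-d}L_\Lambda\int|\hat\nu(\xi)|^2|\hat\Psi(\xi/\Lambda)|^2d\xi .$$
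Multiply by $\Lambda^{-4}$ and sum over $\Lambda=2^k/\ell$, $k\ge0$. The left side dominates a constant times $v^\top B_{s,\ell}v$. On the right, $L_\Lambda\le C\min\{N^{1-1/d},N\ell+\log N\}$, and the rapid decay of $\hat\Psi$ gives
$$\sum_\Lambda\Lambda^{-d-3}|\hat\Psi(\xi/\Lambda)|^2\le C(\ell^{-2}+|\xi|^2)^{-(d+3)/2}.\qquad∎$$

Let $\delta_i\le\delta_i'$ be the distances from $X_i$ to its nearest and second nearest neighbors, both capped at $\ell$. Put
$$\Delta_i=(\ell/\delta_i)^2(\ell/\delta_i'),\qquad S_\ell=\{i:\delta_i=\ell\},$$
so that $\Delta_i=1$ on $S_\ell$. Let $\Pi_S$ denote the coordinate projection onto $S$.

**Lemma A.5 (local interpolation).** Let $N\ell^d\le1$ and $S=S_\ell$. On $\mathcal G$,
$$\|\Pi_SQ_\ell^{-1}\Pi_S\|\le C\ell^{-3},\qquad(Q_\ell^{-1})_{ii}\le C\ell^{-3}\Delta_i,\qquad Q_\ell^{-1}\preceq C\ell^{-3}\log N\operatorname{diag}(\Delta_i).$$
Moreover, $\mathbb P[i\notin S]\le CN\ell^d$ and $\mathbb E[\Delta_i\mathbf 1_{i\notin S}\mathbf 1_{\mathcal G}]\le CN\ell^d\log N$.

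*Proof.* If $u\in C_c^\infty$ has values $b_i=u(X_i)$, then Cauchy–Schwarz in Fourier space gives
$$b^\top Q_\ell^{-1}b=\sup_v\frac{(\int u\,d\nu)^2}{v^\top Q_\ell v}\le C\int|\hat u|^2(\ell^{-2}+|\xi|^2)^{(d+3)/2}d\xi. \tag{16}$$
Fix $\psi\in C_c^\infty(\mathbb B)$ with $\psi(0)=1$. Let $X_{i'}$ be the nearest neighbor of $X_i$ and put
$$u_i(x)=\Big(1-\frac{\langle x-X_i,X_{i'}-X_i\rangle}{\delta_i^2}\Big)\,\psi\Big(\frac{x-X_i}{\delta_i'}\Big),$$
omitting the first factor if $i\in S$. Then $u_i$ equals 1 at $X_i$ and 0 at all other inputs. Also $|\partial^\alpha u_i|\le C_\alpha(\delta_i'/\delta_i)\,\delta_i'^{\,-|\alpha|}$.

Group the indices into classes $\{i:r\le\delta_i'<2r\}$ with $r=2^{-k}\ell$. An open ball of radius $r/2$ contains at most two points of a class, so the supports within a class have bounded overlap. For $b$ supported on one class, apply (16) to $u=\sum_ib_iu_i$ and bound the weight by $r^{-d-3}(1+r^2|\xi|^2)^{d+3}$. The derivative bounds give
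$$b^\top Q_\ell^{-1}b\le Cr^{-3}\sum_ib_i^2(\delta_i'/\delta_i)^2\le C\ell^{-3}\sum_ib_i^2\Delta_i .$$
The set $S$ lies in one class, and on $\mathcal G$ there are at most $C\log N$ classes. This proves the three matrix bounds.

The probability bound is a union bound. For the last bound put $r_k=|X_k-X_i|$. Then
$$\Delta_i\mathbf 1_{i\notin S}\mathbf 1_{\mathcal G}\le\sum_{k\ne i}\frac{\ell^2}{r_k^2}\mathbf 1_{N^{-2}\le r_k<\ell}\Big(1+\sum_{k'\ne i,k}\frac\ell{r_{k'}}\mathbf 1_{r_{k'}<\ell}\Big).$$
Since $d\ge2$, the expectation is at most $CN\ell^d\log N\,(1+CN\ell^d)$. ∎

We also use the matrix Chernoff bound [19, Lemmas 3.4 and 5.8]. Let $\mathbf A$ be a sum of independent positive semidefinite matrices of size $N+1$, each of norm at most $L$, with $\mathbb E\mathbf A$ the identity. Then
$$\mathbb E\operatorname{tr}e^{\vartheta\mathbf A/L}\le(N+1)e^{(e^\vartheta-1)/L}\qquad(\vartheta\in\mathbb R).$$
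Taking $\vartheta=-1$, and optimizing $\vartheta$ for $0<\alpha<1$, gives respectively
$$\mathbb E\,\#\{\text{eigenvalues}\le\tfrac12\}\le(N+1)e^{-1/(8L)},\qquad\mathbb P[\|\mathbf A-1\|>\alpha]\le2(N+1)e^{-\alpha^2/(3L)}. \tag{17}$$

**Proof of Lemma A.2.** Let $M_*$ be the power of two in $[\log^2N,2\log^2N)$. For dyadic $1\le M\le M_*$ put $\ell=1/(Mn)$. Condition on inputs in $\mathcal G$ and apply (17) to
$$\mathbf A=Q_\ell^{-1/2}\Big(\frac1m\sum_jQ_{s_j,\ell}\Big)Q_\ell^{-1/2}.$$
By Lemma A.4 and (3), we can take $L=C/M$.

The first bound of Lemma A.5 is equivalent to $\Pi_{S_\ell}\preceq C\ell^{-3}Q_\ell$. Suppose $v$ is supported on $S_\ell$ and $Q_\ell^{1/2}v$ is orthogonal to the eigenvectors of $\mathbf A$ with eigenvalue at most $\frac12$. Then (15) gives $v^\top n^3K_mv\ge|v|^2/(C_1M^3)$. By the min–max principle, the number $\mathcal N_M$ of eigenvalues of $G$ above $C_1M^3$ satisfies
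$$\mathbb E[\mathcal N_M\mathbf 1_{\mathcal G}]\le CN(e^{-M/C}+\theta). \tag{18}$$

Now fix $M=M_*$ and $S=S_\ell$. With probability tending to one, $\mathbf A\succeq\frac12$. Then Lemma A.5 gives
$$G\preceq L_N\operatorname{diag}(\Delta_i),\qquad\|\Pi_SG\Pi_S\|\le L_N,\qquad L_N=C\log^7N. \tag{19}$$
By (3), $L_N^2\theta\to0$ and $L_N^2/m\to0$. Also $\mathbb P[0\notin S]\to0$ and $\mathbb E[\Delta_i\mathbf 1_{i\notin S}\mathbf 1_{\mathcal G}]\le C\theta$.

a) Let $E=\mathbf 1_{G>2L_N}$. By (19),
$$\operatorname{tr}(GE)\le L_N\operatorname{tr}E+L_N\sum_{i\notin S}\Delta_i\le\tfrac12\operatorname{tr}(GE)+L_N\sum_{i\notin S}\Delta_i .$$
Therefore
$$\operatorname{tr}(\Pi_SG^2E)\le\|G^{1/2}\Pi_SG^{1/2}\|\operatorname{tr}(GE)\le2L_N^2\sum_{i\notin S}\Delta_i=o_{\mathbb P}(N).$$
For the remaining eigenvalues take $\tau=C_1M_0^3$ with $M_0$ dyadic. Summing (18) over dyadic $M$ gives
$$\frac1N\mathbb E\big[\operatorname{tr}(G^2\mathbf 1_{\tau<G\le2L_N})\mathbf 1_{\mathcal G}\big]\le C\sum_{M\ge M_0}M^6e^{-M/C}+CL_N^2(\theta+e^{-M_*/C}).$$
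The second term vanishes as $N\to\infty$, and the first as $M_0\to\infty$. Now apply (8).

b) By (19),
$$|\Pi_SGh|^2\le\|\Pi_SG\Pi_S\|\,h^\top Gh\le L_N^2\sum_i\Delta_i\,h(X_i)^2 .$$
The function $h$ is independent of the inputs, so the expectation of the right side on $\mathcal G$ is at most $CNL_N^2/m=o(N)$. Apply (8) again. ∎

### A.5. Proof of Theorem 4.1

Put $\Gamma=K_m^{-1}$, $\bar\Gamma=K_\infty^{-1}$ and $\varrho=N^{-1/d}$. As in (7), the two interpolants have weights $w$ and $\bar w$ given by $(1,-w)=\Gamma e_0/\Gamma_{00}$ and $(1,-\bar w)=\bar\Gamma e_0/\bar\Gamma_{00}$. By (15), $\bar\Gamma\preceq CQ_\ell^{-1}$ for all $\ell\le1$.

*Step 1: a lower bound on $\bar\Gamma_{00}$.* Let $J\ge1$, and let $b_1,\dots,b_d$ be the standard basis of $\mathbb R^d$. Suppose that training inputs $X_j,X_{i_1},\dots,X_{i_d}$ lie within $J\varrho/(10d)$ of the respective points $X_0,\ X_0+J\varrho b_1,\dots,X_0+J\varrho b_d$. Then
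$$X_0-X_j=\sum_ka_k(X_{i_k}-X_j)\quad\text{with}\quad\sum_k|a_k|\le C|X_0-X_j|/(J\varrho).$$
The vector $v=e_0-e_j-\sum_ka_k(e_{i_k}-e_j)$ annihilates affine functions. So $\sum_iv_i(\langle s,X_i\rangle-r)_+$ vanishes for $r$ outside an interval of length $CJ\varrho$. It is bounded by $C|X_0-X_j|$, because the ReLU is 1-Lipschitz. Hence
$$1/\bar\Gamma_{00}\le v^\top K_\infty v\le CJ\varrho\,|X_0-X_j|^2. \tag{20}$$
For large $J$ and $N$, such inputs exist with probability close to one. Thus $1/\bar\Gamma_{00}=O_{\mathbb P}(\varrho^3)$.

*Step 2: proof of a).* On $\mathcal G$, (15) and Lemma A.4 give $k_s\preceq CN^{1-1/d}K_\infty$. By (17), with probability tending to one,
$$(1-\alpha)K_\infty\preceq K_m\preceq(1+\alpha)K_\infty,\qquad\alpha^2=CN^{1-1/d}\log N/m .$$
So $\Gamma-\bar\Gamma=\bar\Gamma^{1/2}E\bar\Gamma^{1/2}$ with $\|E\|\le2\alpha$.

Take $\ell=\eta\varrho$ with a fixed $\eta\le1$, and let $S=S_\ell$. For any matrix $E$, Lemma A.5 gives
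$$\sum_{i\in S}|\bar\Gamma^{1/2}E\bar\Gamma^{1/2}e_i|^2\le\|E\|^2\,\|\Pi_S\bar\Gamma\Pi_S\|\operatorname{tr}\bar\Gamma=\|E\|^2\,O_{\mathbb P}(N\ell^{-6}\log N).$$
Use this for the above $E$ and for the identity. Since $\mathbb P[0\notin S]\le C\eta^d$ and $\eta$ is arbitrary, (8) yields
$$|(\Gamma-\bar\Gamma)e_0|+\alpha|\bar\Gamma e_0|=O_{\mathbb P}(\alpha\varrho^{-3}\sqrt{\log N}).$$
By Step 1 and $|\Gamma_{00}/\bar\Gamma_{00}-1|\le2\alpha$, we get $|w-\bar w|=O_{\mathbb P}(\alpha\sqrt{\log N})\to0$.

Both biases also vanish. Indeed $f_0^\top\bar\Gamma f_0\le P_\infty(f_0)$, so Cauchy–Schwarz gives
$$\big((\bar\Gamma f_0)_0/\bar\Gamma_{00}\big)^2\le P_\infty(f_0)/\bar\Gamma_{00}\to0 .$$
The same holds for $\Gamma$, which is comparable to $\bar\Gamma$. Hence $D_N\to0$.

*Step 3: proof of b).* Fix a small $\eta>0$ and consider the following event:

- $|X_0|<1/2$;
- the configuration of Step 1 occurs with $J=1$ and $|X_0-X_j|\le\eta\varrho$;
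- $X_j$ is the only training input within $\varrho/2$ of $X_0$.

Given $X_0$, this event prescribes the occupation of finitely many disjoint sets, each of probability comparable to $1/N$. Its probability is therefore bounded below.

On this event, apply (16) with $\ell=\varrho$ to a bump that equals 1 within $\varrho/4$ of $X_0$ and vanishes beyond $\varrho/2$. It gives $(e_0+e_j)^\top\bar\Gamma(e_0+e_j)\le C\varrho^{-3}$. By Cauchy–Schwarz and (20),
$$|1-\bar w_j|^2=\frac{|e_0^\top\bar\Gamma(e_0+e_j)|^2}{\bar\Gamma_{00}^2}\le\frac{C\varrho^{-3}}{\bar\Gamma_{00}}\le C\eta^2 .$$
For small $\eta$ we obtain $\bar w_j\ge\frac12$. On the other hand, $\max_i|w_i|\to0$ by (9). Since $D_N\ge\sigma^2|w-\bar w|^2$, the claim follows. ∎
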